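# One-Step Consistency Bounds for Two-Stage Multi-Task Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage Learning-to-Defer (L2D) trains a model first and then a rejector that routes each query to the model or to one of $J$ experts. Its consistency bounds contain minimizability gaps, which can make them vacuous even for very large hypothesis classes. We show that both gaps on the right of the $(\mathcal G,\mathcal R)$-consistency bound of Montreuil et al. (2025) can be replaced by *one-step gaps*, for every base loss and with the same transformation. Along an entire hierarchy of classes, the one-step gaps sum to at most one minimizability gap.

For the log-softmax surrogate and costs in $[0,1]$, the squared best-in-class regrets of the trained rejectors sum to at most $(J+1)^2/J$, for every distribution. This constant cannot be lowered below $J-\frac12$. The first-stage regrets sum to at most $1$, which is optimal. As a consequence, two-stage training of size-penalized ReLU networks competes with the best jointly chosen pair of smaller networks, with no approximation assumption.

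## 1 Introduction

Learning-to-Defer lets a system decide, query by query, whether to trust its own model or consult an expert (Madras et al., 2018). In the two-stage setting, the model is frozen before the rejector is trained. Montreuil et al. (2025) study this setting for models that perform classification and regression together. Their main theorem controls the deferral error by the estimation errors of the two stages and their minimizability gaps.

A minimizability gap compares a class with the best prediction at each input separately. Under the log-softmax surrogate, it is small only if the rejector can approximate the normalized conditional costs of all agents. This may be far harder than routing well. Yet the gaps cannot simply be deleted: convex surrogates can select poor rules from a restricted class (Long & Servedio, 2010), and staged training can lose to joint training (Charusaie et al., 2022).

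We show that a much smaller quantity suffices. If a benchmark system has lower deferral error than ours, then a single use of that system improves one of our two training objectives. Only the gain from this one step needs to enter the bound. Our contributions are the following.

(i) **One-step bounds**: We prove that a multiclass consistency bound is equivalent to the existence of score updates that work for all costs at once (Lemma 4.2). This gives a $(\mathcal G,\mathcal R)$-consistency bound with one-step gaps, which implies the earlier bound (Theorem 4.5).

(ii) **Sharp distribution-free rates**: For log-softmax and large $K$, the worst-case regret at the best of $K$ class sizes lies between $\sqrt{(J-1/2)/K}$ and $\sqrt{(J+3)/K}$. For the first stage it lies between $1/(K+1)$ and $1/K$ (Theorem 4.6).

(iii) **Networks and finite samples**: We derive a gap-free oracle inequality for shared-encoder networks (Theorem 4.7) and a learning bound for systems trained on the surrogate (Corollary 4.8).

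## 2 Related Work

**One-stage Learning-to-Defer.** Mozannar & Sontag (2020) gave a Bayes-consistent surrogate for training a classifier and a rejector together. Montreuil et al. (2026) obtain a calibration constant independent of $J$ at fixed per-expert weight. Their bound is stated in terms of excess risk over the Bayes optimum.

**Two-stage Learning-to-Defer.** This setting was developed by Narasimhan et al. (2022) and Mao et al. (2023a), and extended to regression by Mao et al. (2024). Mao et al. (2025) prove a log-softmax bound governed by the largest weight rather than the sum of the weights. They also give low-noise bounds, and realizable consistency under conditions on the experts. Cortes et al. (2026) treat imbalanced experts, and Mohri & Zhong (2026) construct smooth base losses with linear rates. The bounds for general distributions in this line of work follow Awasthi et al. (2022) and retain minimizability gaps.

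**Best-in-class guarantees.** Such guarantees are known for the nonconvex ramp and probit losses on linear predictors (McAllester & Keshet, 2011), and for the hinge loss on suitably structured classes (Kitagawa et al., 2021).

The closest work in technique is that of Błasiok et al. (2024). For binary outcomes and proper losses, chiefly the squared loss, they show that optimal networks are multicalibrated at all but a few sizes. Best-in-class guarantees then follow through omniprediction (Gopalan et al., 2022). We borrow their telescoping over sizes and their use of a size penalty. Our first-stage splice is the multi-group update of Globus-Harris et al. (2022) and Tosh & Hsu (2022). Lowering the score of the current decision, as in Lemma 4.3, has a binary precedent in agnostic boosting (Kalai & Kanade, 2009).

What we add is a lossless transfer for arbitrary multiclass base losses, its combination across the two stages, and the sharp dependence on the number of experts.

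## 3 Preliminaries

**Multi-task scenario.** Let $z=(x,y,t)\sim\mathcal D$, with class $y\in\{1,\dots,n\}$ and target $t\in\mathbb R$. A model $g=(h\circ w,f\circ w)$ has an encoder $w$, a classification head $h$ and a regression head $f$. The agents are $\mathcal A=\{0,\dots,J\}$, with $J\ge1$, and we write $N=J+1$. The model has cost $c_0=\rho(g(x),z)$, and expert $j$ has cost $c_j=\rho(m_j(x),z)+\beta_j$. The function $\rho$ may couple the two tasks. Costs are scaled to lie in $[0,1]$.

A rejector $r$ assigns to each input a score vector $\mathbf r(x)$ in a Borel set $V\subseteq\mathbb R^N$. It selects the agent $r(x)=\mathrm a(\mathbf r(x))$, where $\mathrm a(v)$ is the least index maximizing $v$. All maps are measurable, and $e_j$ denotes a standard basis vector.

Put $S=\sum_jc_j$, $\bar S=\mathbb E S$ and $\tau_j=S-c_j$. For a base loss $\Phi:V\to\mathbb R_+^N$, define

$$
\mathcal E_{\rm def}(g,r)=\mathbb E[c_{r(x)}],\qquad
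\mathcal E_\Phi(g,r)=\mathbb E\langle\tau,\Phi(\mathbf r(x))\rangle,\qquad
\mathcal E_{c_0}(g)=\mathbb E[c_0].
$$

A star denotes the infimum over the classes shown as arguments. We assume $\mathcal E^*_\Phi(g,\mathcal R)<\infty$. The surrogate minimizability gap is

$$
\mathcal U_\Phi(\mathcal R)=\mathcal E^*_\Phi(g,\mathcal R)-\mathbb E_x\inf_{r\in\mathcal R}\mathbb E\big[\langle\tau,\Phi(\mathbf r(x))\rangle\mid x\big].
$$

The gaps $\mathcal U_{c_0}(\mathcal G)$ and $\mathcal U_{\rm def}(\mathcal G,\mathcal R)$ are defined in the same way. We call $\mathcal R$ *full* if $\{\mathbf r(x):r\in\mathcal R\}=V$ for every $x$. Symmetric and complete classes are full, with $V=\mathbb R^N$.

**Consistency in classification.** Let $\mathcal T:[0,1]\to\mathbb R_+$ be continuous, convex and non-decreasing, with $\mathcal T(0)=0$. Applied to a single input, a multiclass consistency bound states that, for every probability vector $p$ and every $v\in V$,

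$$
\mathcal T\big(\max_jp_j-p_{\mathrm a(v)}\big)\le\langle p,\Phi(v)\rangle-\inf_{v'\in V}\langle p,\Phi(v')\rangle.\tag{1}
$$

The cross-entropy family is $\Phi^\nu_j(v)=(1-s_j^{\nu-1})/(\nu-1)$, where $s=\operatorname{softmax}(v)$, with $\Phi^1_j(v)=-\log s_j$. Mao et al. (2023b, Theorem 3.1) prove (1) on $V=\mathbb R^N$ for every $\nu\ge0$, with an explicit $\mathcal T^\nu$. For log-softmax,

$$
\mathcal T^1(d)=\tfrac{1+d}2\log(1+d)+\tfrac{1-d}2\log(1-d).
$$

This function satisfies $\mathcal T^1(d)\ge d^2/2$, and $\mathcal T^1(d)\sim d^2/2$ as $d\to0$.

For $W>0$, set

$$
\overline\Gamma_W(\varepsilon)=\max\{D\in[0,W]:W\mathcal T(D/W)\le \varepsilon\},
$$

and let $\overline\Gamma_0=0$. For full $\mathcal R$ and $(g,r)\in\mathcal G\times\mathcal R$, the main theorem of Montreuil et al. (2025) reads

$$
\begin{aligned}
\mathcal E_{\rm def}(g,r)-\mathcal E^*_{\rm def}(\mathcal G,\mathcal R)+\mathcal U_{\rm def}(\mathcal G,\mathcal R)
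\le{}&\overline\Gamma_{J\bar S}\big(\mathcal E_\Phi(g,r)-\mathcal E^*_\Phi(g,\mathcal R)+\mathcal U_\Phi(\mathcal R)\big)\\
&+\mathcal E_{c_0}(g)-\mathcal E^*_{c_0}(\mathcal G)+\mathcal U_{c_0}(\mathcal G).
\end{aligned}\tag{2}
$$

Their scale $\|\overline{\boldsymbol\tau}\|_1$ depends on $x$. We have written its expectation $\mathbb E\|\tau\|_1=J\bar S$, which is what Jensen's inequality yields.

## 4 One-Step Bounds for Two-Stage L2D: Theoretical Analysis

### 4.1 Formulating the One-Step Gaps

We use one operation for each stage.

**Definition 4.1 (Splice and edit).** The *splice* $g[g',r']$ is the model equal to $g'$ on $\{x:r'(x)=0\}$ and to $g$ elsewhere. An *edit map* is a function $\Psi:V\times\mathcal A\to V$. The *edit* $\Psi[r,r']$ is the rejector with scores $\Psi(\mathbf r(x),r'(x))$.

Condition (1) says that a poor score vector can be improved once the costs are known. The next lemma shows that the improvement can be chosen before the costs are known. A *random edit map* also depends, jointly measurably, on a uniform seed $\xi\in[0,1)$.

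**Lemma 4.2 (Cost-oblivious edits).** *Let $\theta_d$ be the right derivative of $\mathcal T$ at $d$. Condition (1) holds if and only if, for every $d\in(0,1)$ and $\eta>0$, there is a random edit map $\Psi_{d,\eta}$ such that*

$$
\mathbb E_\xi\big\langle\tau,\Phi(v)-\Phi(\Psi_{d,\eta}(v,b))\big\rangle
\ge(\mathcal T(d)-\eta)\|\tau\|_1+\theta_d\big(\tau_b-\tau_{\mathrm a(v)}-d\|\tau\|_1\big)\tag{3}
$$

*for all $v\in V$, $b\in\mathcal A$ and $\tau\in\mathbb R_+^N$. The map can be taken deterministic if $V$ and every $\Phi_j$ are convex, and also for $\Phi^\nu$ with $\nu\le2$.*

The proof is in Appendix B. An update tailored to the distribution could be arbitrarily complex. Here, one fixed map per accuracy level serves every distribution and every set of experts. For log-softmax, the map can be written down.

**Lemma 4.3 (The log-softmax edit).** *For $u\in[0,1)$ and $a=\mathrm a(v)$, let*

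$$
\Psi_u(v,b)=v+1_{a\ne b}\big(\log(1+u)\,e_b+\log(1-u)\,e_a\big).
$$

*Let $(v,b,\tau)$ be random, with $\tau$ nonnegative and bounded. If $D=\mathbb E[\tau_b-\tau_a]>0$ and $W\ge\mathbb E[(\tau_a+\tau_b)1_{a\ne b}]$, then*

$$
\sup_u\mathbb E\big\langle\tau,\Phi^1(v)-\Phi^1(\Psi_u(v,b))\big\rangle\ge W\mathcal T^1(D/W)\ge\frac{D^2}{2W}.
$$

The proof is in Appendix C. From now on, we fix a family $\mathfrak E$ of edit maps and a scale $W$.

- For a general loss satisfying (1), $\mathfrak E$ consists of the identity and the realizations of the maps $\Psi_{d,\eta}$, and $W=J\bar S$.
- For log-softmax, $\mathfrak E=\{\Psi_u:0\le u<1\}$ and $W=\min(J,2)\bar S$. In this case $\overline\Gamma_W(\varepsilon)\le2\sqrt{\bar S\varepsilon}$.

**Definition 4.4 (Hierarchy and one-step gaps).** A *hierarchy* over $(\mathcal G,\mathcal R)$ consists of classes $\mathcal G=\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ and $\mathcal R=\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots$ such that

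$$
g[g',r']\in\mathcal G_{i+1},\qquad\Psi[r,r']\in\mathcal R_{k+1}
$$

whenever $g\in\mathcal G_i$, $r\in\mathcal R_k$, $(g',r')\in\mathcal G\times\mathcal R$ and $\Psi\in\mathfrak E$. Its *one-step gaps* are

$$
\mathcal V^{c_0}_i=\mathcal E^*_{c_0}(\mathcal G_i)-\mathcal E^*_{c_0}(\mathcal G_{i+1}),\qquad
\mathcal V^\Phi_k=\mathcal E^*_\Phi(g,\mathcal R_k)-\mathcal E^*_\Phi(g,\mathcal R_{k+1}).
$$

Every pair of classes generates a smallest hierarchy, which does not depend on $\mathcal D$. The gap $\mathcal V_k^\Phi$, like $\mathcal U_\Phi$, depends on the frozen model.

### 4.2 Consistency with One-Step Gaps

**The main bound.** We can now state the main result.

**Theorem 4.5 (One-step $(\mathcal G,\mathcal R)$-consistency bounds).** *Assume (1). The following hold for every distribution.*

*(a) For any $g,g',r,r'$ with $\mathcal E_\Phi(g,r)<\infty$,*

$$
\mathcal E_{\rm def}(g,r)-\mathcal E_{\rm def}(g',r')\le
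\overline\Gamma_W\Big(\mathcal E_\Phi(g,r)-\inf_{\Psi\in\mathfrak E}\mathcal E_\Phi(g,\Psi[r,r'])\Big)
+\mathcal E_{c_0}(g)-\mathcal E_{c_0}(g[g',r']).
$$

*This inequality implies (2).*

*(b) For any hierarchy, any $g\in\mathcal G_i$, and any $r\in\mathcal R_k$ of finite surrogate risk,*

$$
\begin{aligned}
\mathcal E_{\rm def}(g,r)-\mathcal E^*_{\rm def}(\mathcal G,\mathcal R)\le{}&
\overline\Gamma_W\big(\mathcal E_\Phi(g,r)-\mathcal E^*_\Phi(g,\mathcal R_k)+\mathcal V^\Phi_k\big)\\
&+\mathcal E_{c_0}(g)-\mathcal E^*_{c_0}(\mathcal G_i)+\mathcal V^{c_0}_i.
\end{aligned}\tag{4}
$$

*(c) If $\mathcal R$ is full, then $\sum_{k\ge1}\mathcal V^\Phi_k\le\mathcal U_\Phi(\mathcal R)$. If the models of the hierarchy take, at each $x$, only values taken there by members of $\mathcal G$, then $\sum_{i\ge1}\mathcal V^{c_0}_i\le\mathcal U_{c_0}(\mathcal G)$. The smallest hierarchy has this property.*

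The proof is in Appendix D. At $i=k=1$, inequality (4) concerns the same trained hypotheses as (2). Each gap on the right is replaced by the first term of a series whose whole sum is at most that gap.

The theorem covers every $\nu\ge0$. With $W=\mathbb E\|\tau\|_1$, its proof uses only that $\tau$ is bounded and nonnegative and that $\tau_b-\tau_a=c_a-c_b$. It therefore also applies to the weights $1-c_j$, and to the weights $S-c_j-J+1$ of Mao et al. (2025) under their nonnegativity assumption.

**A separation.** The improvement can be as large as the range of the costs. Take log-softmax, $J\ge2$ and $\mathcal G=\{g\}$, and let $\mathcal R$ contain all constant rejectors. Suppose that $x$ contains a uniform bit, independent of everything read by the rejectors in the hierarchy. Let the cost vector be $e_1$ or $e_2$ according to this bit.

A constant rejector is optimal at every level. All one-step gaps therefore vanish, and (4) gives zero regret for a surrogate minimizer. On the other hand, $\mathcal U_{\rm def}=0$ and $\mathcal U_\Phi(\mathcal R_k)=\log2$ for every $k$. Convexity gives $\mathcal T^1(1/J)\le(\log2)/J$, so the right side of (2) is at least $1$ at every level.

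**Analysis of the one-step gaps.** Summability gives guarantees with no distribution-dependent term. We measure the regret that remains after accurate training at each level by

$$
A_i=\lim_{\varepsilon\downarrow0}\sup_g\big(\mathcal E^*_{\rm def}(g,\mathcal R)-\mathcal E^*_{\rm def}(\mathcal G,\mathcal R)\big)_+,\qquad
B_k=\lim_{\varepsilon\downarrow0}\sup_r\big(\mathcal E_{\rm def}(g,r)-\mathcal E^*_{\rm def}(g,\mathcal R)\big)_+.
$$

The first supremum is over $\varepsilon$-minimizers of $\mathcal E_{c_0}$ in $\mathcal G_i$. The second is over $\varepsilon$-minimizers of $\mathcal E_\Phi(g,\cdot)$ in $\mathcal R_k$, for an arbitrary frozen model $g$.

**Theorem 4.6 (Sharp distribution-free rates).** *Take the log-softmax surrogate, and suppose that $\mathcal R$ contains the zero score function.*

*(a) For every distribution and every hierarchy,*

$$
\sum_{i\ge1}A_i\le\sum_{i\ge1}\mathcal V^{c_0}_i\le1,\qquad
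\sum_{k\ge1}B_k^2\le4\bar S\sum_{k\ge1}\mathcal V^\Phi_k\le\frac{(J+1)^2}{J}.
$$

*(b) For every $J$ and all sufficiently large $K$, there are a problem and a hierarchy with $B_k\ge\sqrt{(J-1/2)/K}$ for all $k\le K$.*

*(c) For every $I$ and $0<p<1/(I+1)$, there are a problem and a hierarchy with $A_i\ge p$ for all $i\le I$.*

The proof is in Appendix E. By (a), at most $(J+3)/\varepsilon^2$ levels have $B_k>\varepsilon$, and at most $1/\varepsilon$ levels have $A_i>\varepsilon$. Both regrets tend to zero even if no level approximates the Bayes rule. In the examples for (b) and (c), every sufficiently accurate minimizer has the stated regret.

**Low noise.** Faster rates carry over as well. Let $r\in\mathcal R_k$, $r'\in\mathcal R$ and $D=\mathcal E_{\rm def}(g,r)-\mathcal E_{\rm def}(g,r')>0$. Suppose that $\Pr(r(x)\ne r'(x))\le\kappa D^\gamma$ for some $\gamma\in[0,1]$. Since $\tau_j\le J$, Lemma 4.3 applies with $W=2J\kappa D^\gamma$ and gives

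$$
D\le\Big(4J\kappa\big(\mathcal E_\Phi(g,r)-\mathcal E^*_\Phi(g,\mathcal R_k)+\mathcal V_k^\Phi\big)\Big)^{1/(2-\gamma)}.
$$

### 4.3 Encoder-Aware Bounds

A size penalty selects a good level automatically. We show this for ReLU networks on a Euclidean input space. Each hidden unit is the positive part of an affine function of the input and the earlier units. Outputs are affine in the input and all hidden units. We write $|\cdot|$ for the number of hidden units. In a model, these units form the shared encoder, and the outputs are $n$ class scores and one regression value.

**Theorem 4.7 (Gap-free oracle inequality).** *Let $\mu_1,\mu_2\in(0,1]$. Suppose that, over all networks,*

- *$\hat g$ minimizes $\mathcal E_{c_0}(g)+\mu_1|g|$ to within $\mu_1$;*
- *$\hat r$ minimizes $\mathcal E_{\Phi^1}(\hat g,r)+\mu_2|r|$ to within $\mu_2$.*

*Then $|\hat g|\le2/\mu_1$ and $|\hat r|\le3/\mu_2$. Moreover, for all networks $g',r'$,*

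$$
\mathcal E_{\rm def}(\hat g,\hat r)\le\mathcal E_{\rm def}(g',r')+\mu_1k_1+2\sqrt{N\mu_2k_2},\tag{5}
$$

*where $k_1=|g'|+|r'|+N+6n$ and $k_2=|r'|+5N$.*

*If $\rho=\lambda^{\rm cla}\ell_{01}+\lambda^{\rm reg}\ell_{\rm reg}$, the first stage may instead be trained with log-softmax in place of $\ell_{01}$. Then $|\hat g|\le(2+\log n)/\mu_1$, and (5) holds with the additional term $\sqrt{2\lambda^{\rm cla}\mu_1k_1}$.*

The proof is in Appendix F. To come within $\varepsilon$ of the best *jointly chosen* pair with $k$ hidden units, two-stage training thus needs a model with $O((k+J+n)/\varepsilon)$ units and a rejector with $O(J(k+J)/\varepsilon^2)$ units. These sizes depend on neither the distribution nor the input dimension. The model is trained without the experts, so one frozen model serves every pool of $J$ experts.

### 4.4 Generalization Bound

Since the edit maps do not depend on the distribution, Theorem 4.5 also applies to a training sample. The procedure of Appendix A uses log-softmax, trains to accuracy $\varepsilon$ at the levels $i\le I$ and $k\le K$, and keeps the pair with the least empirical deferral loss. Let $\mathfrak R_Q$ be the Rademacher complexity, for $Q$ samples, of the deferral losses of $\mathcal G_I\times\mathcal R_K$.

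**Corollary 4.8 (Learning bound).** *Under the assumptions of Theorem 4.6, with probability at least $1-\delta$ over $Q$ i.i.d. samples,*

$$
\mathcal E_{\rm def}(\hat g,\hat r)-\mathcal E^*_{\rm def}(\mathcal G,\mathcal R)\le
\frac1I+\frac{J+1}{\sqrt{JK}}+\varepsilon+2\sqrt{N\varepsilon}+2\mathfrak R_Q+\sqrt{\frac{2\log(2/\delta)}Q}.
$$

The proof is in Appendix G. The true deferral loss is used only to choose among $IK$ trained candidates.

## 5 Conclusion

The minimizability gaps in two-stage multi-task L2D can be replaced by one-step gaps, with no loss in the consistency transformation. Because the new gaps are summable, the standard log-softmax surrogate has best-in-class guarantees for every distribution. Its rate is optimal, including the leading constant as $J$ grows.

The gap-free guarantees require training classes larger than the benchmark, and Theorem 4.6 shows that this is necessary in general. Our lower bounds use sparse hierarchies, so they do not establish optimal sizes for ReLU networks. As with other consistency bounds, the results describe approximate minimizers and do not address the cost of finding them.

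## A Algorithm

**Input:** a sample, a hierarchy, levels $I$ and $K$, and an accuracy $\varepsilon>0$. Hats on risks denote empirical averages.

1. For each $i\le I$, find an $\varepsilon$-minimizer $g_i$ of $\widehat{\mathcal E}_{c_0}$ in $\mathcal G_i$.
2. For each $i\le I$ and $k\le K$, find an $\varepsilon$-minimizer $r_{ik}$ of $\widehat{\mathcal E}_{\Phi^1}(g_i,\cdot)$ in $\mathcal R_k$.
3. Return the pair $(\hat g,\hat r)=(g_i,r_{ik})$ with the least $\widehat{\mathcal E}_{\rm def}$.

## B Proof of Lemma 4.2

**Existence.** Assume (1), and fix $d,\eta,v,b$. Put $a=\mathrm a(v)$ and

$$
q=\Phi(v)-\theta_d(e_b-e_a)-(\mathcal T(d)-d\theta_d)\mathbf 1.
$$

For any probability vector $p$, convexity and $\theta_d\ge0$ give

$$
\mathcal T(\max_jp_j-p_a)\ge\mathcal T(d)+\theta_d(p_b-p_a-d).
$$

Together with (1), this shows that

$$
\inf_{v'\in V}\langle p,\Phi(v')\rangle\le\langle p,q\rangle.\tag{6}
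$$

Let $C$ be the convex hull of $\Phi(V)$, and let $O=\{q':q'_j<q_j+\eta\text{ for all }j\}$. Suppose these convex sets are disjoint. Then some $p\ne0$ satisfies $\inf_C\langle p,\cdot\rangle\ge\sup_O\langle p,\cdot\rangle$. The supremum is therefore finite, which forces $p\ge0$. After normalizing $p$ to sum to one, the supremum equals $\langle p,q\rangle+\eta$. This contradicts (6).

Hence some finitely supported distribution on $V$ has its expected loss vector in $O$. Taking the inner product with any $\tau\ge0$ gives (3) for a score vector drawn from this distribution.

**Measurability.** Choose a countable $V_0\subseteq V$ such that $\Phi(V_0)$ is dense in $\Phi(V)$. Since $O$ is open, the distribution can be taken to have rational weights and finite support in $V_0$. Enumerate all such distributions. For each $(v,b)$, choose the first whose expected loss vector lies in $O$. Each membership condition consists of $N$ measurable inequalities in $(v,b)$, so the choice is measurable. Use the seed $\xi$ to sample from the chosen distribution.

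**Deterministic maps.** If $V$ and the $\Phi_j$ are convex, replace the distribution by its mean. By Jensen's inequality, no coordinate of the loss vector increases. For $\nu\le2$, each $\Phi_j^\nu$ is convex in the softmax vector. We then average the softmax vectors and take logarithms.

**Converse.** Given $p$ and $v$, choose $b$ maximizing $p$ and put $D=p_b-p_{\mathrm a(v)}$. If $D=0$, then (1) is immediate. Otherwise apply (3) with $\tau=p$ and $d<D$. It shows that the right side of (1) is at least $\mathcal T(d)-\eta$. Let $\eta\downarrow0$ and $d\uparrow D$. ∎

## C Proof of Lemma 4.3

Suppose $a\ne b$, and put $v'=\Psi_u(v,b)$. Since $v_a\ge v_b$,

$$
\sum_je^{v'_j}=\sum_je^{v_j}+u(e^{v_b}-e^{v_a})\le\sum_je^{v_j}.
$$

It follows that $\Phi^1_j(v)-\Phi^1_j(v')\ge v'_j-v_j$ for every $j$. Including the case $a=b$, the weighted loss decreases by at least

$$
1_{a\ne b}\big[\tau_b\log(1+u)+\tau_a\log(1-u)\big]
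=\frac{\tau_b-\tau_a}2\log\frac{1+u}{1-u}+\frac{(\tau_a+\tau_b)1_{a\ne b}}2\log(1-u^2).
$$

Because $\log(1-u^2)\le0$, the expectation is at least

$$
\frac{W+D}2\log(1+u)+\frac{W-D}2\log(1-u).
$$

We have $0<D\le W$. Letting $u\uparrow D/W$ gives $W\mathcal T^1(D/W)$. ∎

## D Proof of Theorem 4.5

**Part (a).** Put

$$
D=\mathcal E_{\rm def}(g,r)-\mathcal E_{\rm def}(g,r')=\mathbb E[\tau_{r'(x)}-\tau_{r(x)}],\qquad
\Delta=\mathcal E_\Phi(g,r)-\inf_{\Psi\in\mathfrak E}\mathcal E_\Phi(g,\Psi[r,r']).
$$

The family $\mathfrak E$ contains the identity, so $\Delta\ge0$. We claim that

$$
D\le\overline\Gamma_W(\Delta).\tag{7}
$$

We may assume $D>0$.

In the general case, $W=\mathbb E\|\tau\|_1\ge D$. Fix $0<d<D/W$ and $\eta>0$. Apply (3) with $v=\mathbf r(x)$ and $b=r'(x)$, and integrate. Tonelli's theorem gives

$$
\mathbb E_\xi\,\mathcal E_\Phi(g,\Psi_{d,\eta}[r,r'])
\le\mathcal E_\Phi(g,r)-W(\mathcal T(d)-\eta)-\theta_d(D-dW).
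$$

Since $\theta_d(D-dW)\ge0$, we obtain $\Delta\ge W(\mathcal T(d)-\eta)$. Letting $\eta\downarrow0$ and $d\uparrow D/W$ proves (7).

For log-softmax, distinct agents $a,b$ satisfy both $\tau_a+\tau_b\le2S$ and $\tau_a+\tau_b\le\|\tau\|_1=JS$. Lemma 4.3 therefore gives (7) with $W=\min(J,2)\bar S$.

Under $r'$, changing the model affects only the inputs with $r'(x)=0$. Hence

$$
\begin{aligned}
\mathcal E_{\rm def}(g,r')-\mathcal E_{\rm def}(g',r')
&=\mathbb E\big[(\rho(g(x),z)-\rho(g'(x),z))1_{r'(x)=0}\big]\\
&=\mathcal E_{c_0}(g)-\mathcal E_{c_0}(g[g',r']).
\end{aligned}\tag{8}
$$

Adding (7) and (8) proves the inequality in (a).

**Recovering (2).** Only the decisions of $r'$ were used, so $r'$ may be any measurable routing rule. Put $\bar c_j=\mathbb E[c_j\mid x]$, take $g'=g$, and let $r'(x)$ be the least minimizer of $\bar c_j$. If $\mathcal R$ is full, every $V$-valued rejector $\tilde r$ satisfies

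$$
\mathcal E_\Phi(g,\tilde r)\ge\mathcal E^*_\Phi(g,\mathcal R)-\mathcal U_\Phi(\mathcal R).\tag{9}
$$

Part (a) then yields

$$
\mathcal E_{\rm def}(g,r)-\mathbb E\min_j\bar c_j\le
\overline\Gamma_W\big(\mathcal E_\Phi(g,r)-\mathcal E^*_\Phi(g,\mathcal R)+\mathcal U_\Phi(\mathcal R)\big).
$$

Let $\bar c_0^*$ be the pointwise infimum of $\bar c_0$ over $\mathcal G$. Replacing $\bar c_0$ by $\bar c_0^*$ lowers $\min_j\bar c_j$ by at most $\bar c_0-\bar c_0^*$, and

$$
\mathbb E[\bar c_0-\bar c_0^*]=\mathcal E_{c_0}(g)-\mathcal E^*_{c_0}(\mathcal G)+\mathcal U_{c_0}(\mathcal G).
$$

Finally, $W\mathcal T(D/W)$ is non-increasing in $W$ by convexity, so $\overline\Gamma_W\le\overline\Gamma_{J\bar S}$. This gives (2).

**Part (b).** For $(g',r')\in\mathcal G\times\mathcal R$, the edits lie in $\mathcal R_{k+1}$ and the splice lies in $\mathcal G_{i+1}$. Optimizing over $(g',r')$ in (7) and (8) gives

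$$
\begin{aligned}
\mathcal E_{\rm def}(g,r)-\mathcal E^*_{\rm def}(g,\mathcal R)&\le\overline\Gamma_W\big(\mathcal E_\Phi(g,r)-\mathcal E^*_\Phi(g,\mathcal R_{k+1})\big),\\
\mathcal E^*_{\rm def}(g,\mathcal R)-\mathcal E^*_{\rm def}(\mathcal G,\mathcal R)&\le\mathcal E_{c_0}(g)-\mathcal E^*_{c_0}(\mathcal G_{i+1}).
\end{aligned}\tag{10}
$$

Their sum is (4).

**Part (c).** Both series telescope. For rejectors, apply (9) at every level. For models, the assumption implies that every model in the hierarchy has risk at least $\mathbb E\bar c_0^*=\mathcal E^*_{c_0}(\mathcal G)-\mathcal U_{c_0}(\mathcal G)$. Splicing creates no new value at any input, so the smallest hierarchy satisfies the assumption. ∎

## E Proof of Theorem 4.6

For a weight vector $\tau\ge0$, the largest possible improvement over zero scores is

$$
G(\tau)=\langle\tau,\Phi^1(0)\rangle-\inf_v\langle\tau,\Phi^1(v)\rangle=\sum_j\tau_j\log\frac{N\tau_j}{\|\tau\|_1},
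$$

where terms with $\tau_j=0$ vanish.

**Part (a).** The weights $\tau_j=S-c_j$ satisfy

$$
\|\tau\|_1=JS,\qquad\sum_j\tau_j^2=(J-1)S^2+\sum_jc_j^2\le(J-1)S^2+S.
$$

For $S>0$, the inequality $\log s\le s-1$ gives

$$
G(\tau)\le\frac{N\sum_j\tau_j^2}{JS}-JS\le\frac{N-S}{J}.
$$

The final bound also holds when $S=0$. Consequently, every rejector satisfies

$$
\mathcal E_\Phi(g,0)-\mathcal E_\Phi(g,r)\le\frac{N-\bar S}J.\tag{11}
$$

Since $0\in\mathcal R$, telescoping gives

$$
4\bar S\sum_k\mathcal V_k^\Phi\le\frac{4\bar S(N-\bar S)}J\le\frac{N^2}J.
$$

Likewise, $\sum_i\mathcal V_i^{c_0}\le\mathcal E^*_{c_0}(\mathcal G)\le1$. By (10), we have $A_i\le\mathcal V_i^{c_0}$ and $B_k^2\le4\bar S\mathcal V_k^\Phi$. This proves (a).

For both lower bounds, fix the class label, and take $t=1$, $\beta_j=0$ and $\rho=\min(1,|f-t|)$. An agent then realizes any cost $c\in[0,1]$ by predicting $1-c$.

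**Part (b).** Let $\mathcal X=\{0,\dots,K\}$. Input $0$ has probability $1/2$, and every other input has probability $1/(2K)$. Put $d=\sqrt{(J-1/2)/K}$, with $K$ large enough that $d\le1/2$. The cost vectors are

$$
c(0)=(1,\,1-2d,\,1-d,\dots,1-d),\qquad c(x)=e_1\quad(x\ge1).
$$

Let every $\mathcal G_i$ consist of the one model with these costs. Let $\mathcal R_k$ contain the rejectors whose score vector is nonzero at no more than $k$ inputs. Wherever $\mathbf r(x)=\mathbf r'(x)=0$, both rejectors select agent $0$, so the edit leaves the scores at zero. These classes therefore form a hierarchy.

At input $0$, the weights are $(\sigma-d,\sigma+d,\sigma,\dots,\sigma)$, where $\sigma=J(1-d)$. At every other input, they are $\mathbf 1-e_1$. Multiplying $G$ by the probability of the input, the available improvements are respectively

$$
\gamma_0=\sigma\,\mathcal T^1(d/\sigma),\qquad\gamma_1=\frac{J\log(1+1/J)}{2K}.
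$$

As $K\to\infty$,

$$
2K\gamma_0\longrightarrow1-\frac1{2J}<J\log(1+1/J)=2K\gamma_1.
$$

Hence $\gamma_0<\gamma_1$ for large $K$.

Fix $k\le K$. The supremum of the improvement over $\mathcal R_k$ is $k\gamma_1$. A rejector with $\mathbf r(0)\ne0$ improves by at most $\gamma_0+(k-1)\gamma_1$. Thus every $\varepsilon$-minimizer with $\varepsilon<\gamma_1-\gamma_0$ has $\mathbf r(0)=0$, and its deferral risk is at least $1/2$.

The member of $\mathcal R_1$ with scores $e_1$ at input $0$ and zero elsewhere has deferral risk $1/2-d$. Therefore $B_k\ge d$.

**Part (c).** Let $\mathcal X=\{0,\dots,I\}$. Input $0$ has probability $p$, and every other input has probability $(1-p)/I>p$. Let $\mathcal G_i$ contain the models whose regression output is nonzero at no more than $i$ inputs. Let every $\mathcal R_k$ contain all rejectors. These classes form a hierarchy. The experts predict $0$ at input $0$ and $1$ elsewhere.

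For $i\le I$, every sufficiently accurate minimizer of $\mathcal E_{c_0}$ in $\mathcal G_i$ places all its nonzero outputs on the heavier inputs. Every agent then has cost $1$ at input $0$, so every rejector has deferral risk at least $p$.

The member of $\mathcal G_1$ that predicts $1$ at input $0$, combined with deferral elsewhere, has deferral risk zero. Therefore $A_i\ge p$. ∎

## F Proof of Theorem 4.7

**Computing decisions.** For $v\in\mathbb R^L$ and $M\ge1$, put

$$
v_j^M=M^2v_j-Mj,\qquad o_j^M(v)=\big(1+v_j^M-\max_lv_l^M\big)_+\in[0,1].
$$

For fixed $v$ and all large $M$, coordinate $\mathrm a(v)$ of $v^M$ exceeds every other coordinate by at least $1$. This holds also when $v$ has ties. Hence $o^M(v)=e_{\mathrm a(v)}$ for all large $M$.

By the identity $\max(s,s')=s+(s'-s)_+$, the maximum uses $L-1$ units. One coordinate of $o^M$ therefore uses $L$ units, and the whole vector uses $2L-1$.

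**Second stage.** Let $o=o^M(\hat{\mathbf r}(x))$ and $o'=o^M(\mathbf r'(x))$. For fixed $u\in[0,1)$, consider the scores

$$
\hat{\mathbf r}(x)+\log(1+u)(o'-o)_++\log(1-u)(o-o')_+.
$$

Since $(o-o')_+=(o'-o)_+-(o'-o)$, a network with at most $|\hat r|+|r'|+5N-2$ units computes them. By near-optimality of $\hat r$, this network lowers the surrogate risk by at most $\mu_2k_2$.

At each $x$, these scores equal those of $\Psi_u[\hat r,r']$ for all large $M$. Their difference from $\hat{\mathbf r}(x)$ is bounded uniformly in $x$ and $M$, and log-softmax is Lipschitz. By dominated convergence, $\Psi_u[\hat r,r']$ also lowers the surrogate risk by at most $\mu_2k_2$. As this holds for every $u$, inequality (7) and $\bar S\le N$ give

$$
\mathcal E_{\rm def}(\hat g,\hat r)-\mathcal E_{\rm def}(\hat g,r')\le2\sqrt{N\mu_2k_2}.
$$

**First stage.** Let $\chi=o_0^M(\mathbf r'(x))$. For each output $\phi$ of $\hat g$, with corresponding output $\phi'$ of $g'$, form

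$$
\phi+\big(\phi'-\phi-M(1-\chi)\big)_+-\big(\phi-\phi'-M(1-\chi)\big)_+.\tag{12}
$$

The resulting model has at most $|\hat g|+|g'|+|r'|+N+2n+2$ units. At each $x$, it equals $\hat g[g',r']$ for all large $M$. Near-optimality and bounded convergence give

$$
\mathcal E_{c_0}(\hat g)-\mathcal E_{c_0}(\hat g[g',r'])\le\mu_1k_1.
$$

Together with (8), this proves (5).

**Sizes.** Compare each minimizer with the zero network, which has no hidden unit. For the model, $\mu_1|\hat g|\le1+\mu_1\le2$. For the rejector, (11) gives $\mu_2|\hat r|\le N/J+\mu_2\le3$.

**First stage trained with log-softmax.** For separable $\rho$, the quantity in (8) equals $\lambda^{\rm cla}D_h+\lambda^{\rm reg}D_f$. Here $D_h$ and $D_f$ are the expected differences between $\hat g$ and $g'$ in classification and regression loss, restricted to $\{r'(x)=0\}$.

Apply (12) to the regression output alone. The same argument gives $\lambda^{\rm reg}D_f\le\mu_1k_1$.

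For classification, let $o$ and $o'$ be the vectors $o^M$ of the class scores of $\hat g$ and $g'$. Add to the class scores of $\hat g$ the vector

$$
\log(1+u)\big(o'-o-(1-\chi)\mathbf 1\big)_++\log(1-u)\big(o-o'-(1-\chi)\mathbf 1\big)_+.
$$

This uses at most $|g'|+|r'|+N+6n-2$ additional units. As $M\to\infty$, it performs the edit of Lemma 4.3 on $\{r'(x)=0\}$ and changes nothing elsewhere.

If $D_h>0$, apply that lemma on $n$ classes, with weights $e_y1_{r'(x)=0}$ and $W=1$. Near-optimality and dominated convergence give $\lambda^{\rm cla}D_h^2/2\le\mu_1k_1$. In all cases, therefore,

$$
\lambda^{\rm cla}D_h\le\sqrt{2\lambda^{\rm cla}\mu_1k_1}.
$$

Finally, $\lambda^{\rm cla}\le1$ because costs lie in $[0,1]$. The zero model thus has training loss at most $1+\log n$, which gives the stated bound on $|\hat g|$. ∎

## G Proof of Corollary 4.8

Apply Theorem 4.6(a) to the empirical distribution. Some $i\le I$ has $\mathcal V_i^{c_0}\le1/I$. For the corresponding model $g_i$, some $k\le K$ has $4\bar S\mathcal V_k^\Phi\le N^2/(JK)$. By (4) and the selection rule,

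$$
\widehat{\mathcal E}_{\rm def}(\hat g,\hat r)\le\widehat{\mathcal E}^*_{\rm def}(\mathcal G,\mathcal R)+\frac1I+\varepsilon+\frac N{\sqrt{JK}}+2\sqrt{N\varepsilon}.
$$

Put $\zeta=\sqrt{\log(2/\delta)/(2Q)}$. The Rademacher bound for $[0,1]$-valued losses (Mohri et al., 2018, Theorem 3.3) states that, with probability at least $1-\delta/2$,

$$
\mathcal E_{\rm def}(g,r)\le\widehat{\mathcal E}_{\rm def}(g,r)+2\mathfrak R_Q+\zeta
\qquad\text{for all }(g,r)\in\mathcal G_I\times\mathcal R_K.
$$

The variable $\widehat{\mathcal E}^*_{\rm def}(\mathcal G,\mathcal R)$ has mean at most $\mathcal E^*_{\rm def}(\mathcal G,\mathcal R)$, and changing one sample changes it by at most $1/Q$. By McDiarmid's inequality, it is at most $\mathcal E^*_{\rm def}(\mathcal G,\mathcal R)+\zeta$ with probability at least $1-\delta/2$. Combining the three inequalities proves the result. ∎
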